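\documentclass{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Os}{\mathcal{O}^*}
\newcommand{\bigoh}{\mathcal{O}}
\newcommand{\BEST}{\textnormal{\textsc{BestXp}}}
\newcommand{\GA}{\textnormal{\textsc{gAXp}}\ensuremath{_{|\,|}}}
\newcommand{\GC}{\textnormal{\textsc{gCXp}}\ensuremath{_{|\,|}}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\val}{\mathrm{val}}

\title{When Is Exhaustive Search Optimal for Explaining ML Models?\\
A Dichotomy under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
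An abductive explanation of a classifier is a conjunction of conditions, one per
feature, that forces the classifier's output. Assuming the Strong Exponential
Time Hypothesis (SETH), we determine when a best explanation can be found
exponentially faster than by testing all candidates. Fix a finite feature
domain, a family of $\ell$ admissible conditions, and a utility that is additive
over the $n$ features. If the utility is a strictly increasing coverage
function, then SETH excludes time $(\ell-\varepsilon)^n$ for every
$\varepsilon>0$, even for decision sets on which a candidate can be tested in
polynomial time. For every other utility, we give a deterministic algorithm that
needs only $(\ell-\varepsilon)^n$ steps and tests, up to polynomial factors, for
some $\varepsilon>0$.

In particular, with binary features, SETH implies that the optimal base for
finding a smallest global explanation is $3$ for decision sets, decision lists,
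random forests, and ordered binary decision diagrams, whereas base $2$ suffices
for local explanations. It also implies that $\log_2 3$ is the optimal exponent
for finding a shortest implicant of a Boolean function from its truth table.
\end{abstract}

\section{Introduction}

A formal explanation of a machine learning (ML) model comes with a guarantee:
every example that meets its conditions receives the same
class~\cite{ShihCD18,IgnatievNM19,Silva23}. Such a guarantee is most useful when
the explanation is short or covers many examples. Explaining a model is
therefore an optimization problem, and Barcel\'o et al.~\cite{Barcelo20}
proposed to compare model types by the complexity of problems of this kind.

Ordyniak, Paesani, Rychlicki, and Szeider~\cite{OPRS24,OPRS25} made this
comparison for decision trees (DTs), decision sets (DSs), decision lists (DLs),
ordered binary decision diagrams (OBDDs), and their ensembles. They considered
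\emph{local} abductive explanations, which fix some features to their values in
a given example, and \emph{global} ones, which may fix features to any values.
Their analysis shows that finding a smallest explanation is intractable unless
the model is strongly restricted.

Outside those restrictions, the method that always works is exhaustive search.
With $n$ binary features, there are $2^n$ local candidates and $3^n$ global
candidates. The tabulation of the latter goes back to Quine~\cite{Quine52} and
McCluskey~\cite{McCluskey56}, and current dense implementations still handle
$3^n$ entries~\cite{Udovenko23}. Recent notions of explanation admit intervals
or arbitrary sets of values as
conditions~\cite{JiDarwiche23,IzzaISM24,IzzaIRMS25}, which enlarges the search
space further. NP-hardness and W[1]-hardness do not tell us whether the
additional candidates cause additional work. There is reason to doubt that they
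do, since a model on $n$ binary features is determined by only $2^n$ bits.

\mypara{Contribution.}
We settle whether exhaustive search can be beaten for every fixed finite family
of conditions and every fixed additive utility. The lower bounds assume the
Strong Exponential Time Hypothesis (SETH), and the algorithms are unconditional.
With $\ell$ admissible conditions, the base $\ell$ is optimal \emph{if and only
if} the utility is a strictly increasing coverage function
(Theorem~\ref{thm:main}). Being a coverage function is a linear feasibility
condition that does not depend on the model.

The usual objectives, size and volume, fall on the hard side. Thus, under SETH,
smallest global explanations over binary features cannot be found in time
$(3-\varepsilon)^n$ for DSs, DLs, random forests, or a single OBDD
(Theorem~\ref{thm:models}). This separates them exponentially from local
explanations. The bound survives when the whole truth table is given
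(Theorem~\ref{thm:table}). On the other side, a small change of objective can
help. For set-valued conditions over at least three values, minimizing the
number of excluded values requires exhaustive search, but adding a unit charge
for each constrained feature permits an exponential saving.

Two ideas drive the proofs. The first is a reduction that turns any single model
with many best explanations into a lower bound. Its main obstacle is that there
can be far more candidates than examples, so no example identifies the candidate
it came from. We overcome this by prescribing how often each candidate occurs in
a batch of feature blocks. The second idea is a comparison between two
distributions on candidates. If the utility is not a coverage function, it shows
that every model either has an unusually good explanation or has few
explanations altogether. Both situations can be searched quickly.

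\mypara{Related Work.}
The closest result that we know is due to Komarath and
Saurabh~\cite{KomarathS20}, who proved a $3^{(1-\varepsilon)n}$ lower bound under
SETH for detecting hazards in circuits. They use the symmetric function with
many prime implicants studied in~\cite{DunhamF59,ChandraM78}, and our
Lemma~\ref{lem:many} generalizes that function. A hazard depends on how a
particular circuit processes a partial assignment. An explanation depends only
on the function computed, so our reduction cannot inspect partial assignments
directly.

Two special cases of our lower bound were known: base $2$ for hitting
set~\cite{Cygan16}, which corresponds to local explanations, and base $q$ for
constraint satisfaction over $q$ values~\cite{Lampis20}. Our batches build on
the constant-weight encoding of Cygan et al.~\cite{Cygan16}.
Aaronson~\cite{Aaronson03} records truth-table algorithms with exponent
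$\log_2 3$ for several query measures. We are not aware of an earlier lower
bound with base above $2$ for shortest implicants or smallest global
explanations over binary features.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\log$ is the binary logarithm. The notation
$\Os$ hides factors polynomial in the input size. Algorithms run on a random
access machine and may use exponential space.

\mypara{SETH and Sparsification.}
SETH~\cite{IP01} states that there is no $\theta<1$ such that, for every
$\kappa$, satisfiability of $\kappa$-CNF formulas with $N$ variables can be
decided in time $\Os(2^{\theta N})$.

\begin{proposition}[\cite{IPZ01,CIP06}]\label{pro:sparse}
For every $\kappa$ and $\delta>0$ there are a constant $d_0$ and an algorithm
that, in time $\Os(2^{\delta N})$, writes a $\kappa$-CNF formula with $N$
variables as a disjunction of at most $2^{\delta N}$ $\kappa$-CNF formulas on
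the same variables, in each of which every variable occurs in at most $d_0$
clauses.
\end{proposition}

\mypara{Two Estimates.}
Let $Y$ be a sum of $n$ independent random variables with values in an interval
of length $R>0$. By Hoeffding's inequality~\cite{Hoeffding63}, for $\gamma>0$
each of the events $Y\ge \mathbb{E}Y+\gamma n$ and $Y\le \mathbb{E}Y-\gamma n$
has probability at most $\exp(-2\gamma^2n/R^2)$.

Let $p$ be a distribution on $\ell$ symbols such that $mp$ is integral, and let
$H(p)$ be its entropy in bits. The number of words of length $m$ with symbol
frequencies $p$ is at least
\begin{equation}\label{eq:types}
  2^{H(p)m}/(m+1)^{\ell};
\end{equation}
see~\cite[Chapter~11]{CoverThomas06}. For $\beta\in[0,1]$, we abbreviate
$H((\beta,1-\beta))$ by $H(\beta)$.

\mypara{Examples and Models.}
Let $D$ be a finite \emph{domain} with $q=|D|\ge2$. An \emph{example} on $n$
features is a vector $e\in D^n$. A \emph{model} $M$ represents a function
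$D^n\to\{0,1\}$. An \emph{evaluation} is the computation of one value $M(e)$,
and the \emph{truth table} lists all $q^n$ values.

\mypara{Decision Sets and Lists.}
A \emph{term} is a conjunction of literals $e_i=v$ on distinct features, and its
size is its number of literals. A DS consists of terms and a \emph{default
class}. It outputs the default class exactly when none of its terms holds. A DL
is a sequence of terms labeled with classes, ending with the empty term. It
outputs the label of the first term that holds. Every DS can be written as a DL
with the same maximum term size.

\mypara{Trees, Diagrams, and Ensembles.}
We use the remaining models only for $D=\{0,1\}$, with the conventions
of~\cite{OPRS24}. The size of a DT is its number of leaves. An OBDD reads all
features in a fixed order, and its \emph{width} is the largest number of nodes
that read the same feature. An \emph{ensemble} outputs the majority vote of its
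elements, and a random forest is an ensemble of DTs.

\section{Considered Problems and Parameters}

A \emph{language} is a family $\LL$ of $\ell\ge2$ non-empty subsets of $D$,
called \emph{conditions}. A \emph{box} is a tuple $B=(B_1,\dots,B_n)\in\LL^n$,
which we identify with the set $B_1\times\dots\times B_n$. It is an
\emph{explanation} for class $c$ if $M(e)=c$ for all $e\in B$. A \emph{utility}
is a function $u:\LL\to\mathbb{R}$, extended to boxes by
$u(B)=\sum_{i}u(B_i)$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textsc{Best Explanation} ($\BEST(\LL,u)$)\\[2pt]
\begin{tabular}{@{}l@{~~}p{0.8\textwidth}@{}}
\textsc{Instance}: & A model $M$ on $n$ features and a class $c$.\\
\textsc{Task}: & Output an explanation for $c$ of maximum utility, or report
that $c$ has no explanation.
\end{tabular}
\end{minipage}}
\end{center}

The domain, the language, and the utility are fixed, and the parameter is $n$.
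We assume throughout that the utilities of two boxes can be compared in
polynomial time. This holds if all values of $u$ are rational, or if all are
logarithms of rationals.

A \emph{test} decides whether a given box is an explanation, so exhaustive
search makes $\ell^n$ tests. For the default class of a DS, a test takes
polynomial time: every term must contain a literal $e_i=v$ with $v\notin B_i$.
For DTs and OBDDs, a test is a reachability computation.

\mypara{Local and Global Explanations.}
The \emph{global language} consists of $D$ and all singletons. The \emph{size}
of a box in this language is its number of singletons. Minimizing size means
maximizing the utility with $u(D)=1$ and $u(\{v\})=0$. As in~\cite{OPRS24},
\GA{} asks, given $M$, $c$, and $k$, whether $c$ has a global explanation of
size at most $k$. Its contrastive version \GC{} asks the same for class $1-c$.
For local abductive explanations of an example, we rename the values of each
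feature so that the example becomes $(0,\dots,0)$, and use the \emph{local
language} $\{\{0\},D\}$.

\mypara{Coverage Functions.}
For $S\subseteq D$, let $h_S(L)=1$ if $L\cap S\neq\emptyset$, and let $h_S(L)=0$
otherwise. We call $u$ a \emph{coverage function} if
\begin{equation}\label{eq:cov}
  u(L)=w_0+\sum_{S\subseteq D}w_S\,h_S(L)\qquad\text{for all }L\in\LL,
\end{equation}
for some $w_0\in\mathbb{R}$ and weights $w_S\ge0$. The coverage functions form a
finitely generated, and hence closed, convex cone in $\mathbb{R}^{\LL}$. We call
$u$ \emph{strictly increasing} if $u(L)<u(L')$ for all $L,L'\in\LL$ with
$L\subsetneq L'$.

\begin{lemma}\label{lem:examples}
The following are strictly increasing coverage functions:
\begin{enumerate}[(1)]
\item $u(L)=|L|$ on every language, and the size utility on the local and global
languages;
\item $u(L)=\ln\mu(L)$ on every language, where $\mu(L)=\sum_{v\in L}\mu(v)$ for
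positive weights $\mu(v)$;
\item every utility on a language in which no condition contains another.
\end{enumerate}
\end{lemma}
\begin{proof}
All these utilities are clearly strictly increasing. For (1), we have
$|L|=\sum_{v\in D}h_{\{v\}}(L)$, and the size utility equals $(|L|-1)/(q-1)$ on
both languages.

For (2), let $t>0$, and let the random set $S$ contain each $v\in D$
independently with probability $1-\exp(-t\mu(v))$. Then
$\mathbb{E}\,h_S(L)=1-\exp(-t\mu(L))$. Hence the integrand in
\[
  \ln\mu(L)=\int_0^\infty\frac{\exp(-t)-\exp(-t\mu(L))}{t}\,dt
\]
is a coverage function of $L$ for every $t$. So is the integral, because the
cone is closed and convex.

For (3), we have $h_{D\setminus K}(L)=0$ if and only if $L=K$, for all
$K,L\in\LL$. With $U=\max u$, the function
$\sum_{K\in\LL}(U-u(K))\,h_{D\setminus K}$ therefore differs from $u$ by a
constant.
\end{proof}

We call the objective in (2) \emph{volume}. It asks for an explanation that
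covers as many examples as possible, or as much probability as possible under
the product distribution given by $\mu$.

For a utility of the other kind, let $q\ge3$ and admit all non-empty sets.
Charge one unit for each excluded value and one more for each constrained
feature. That is, $u(D)=0$ and $u(L)=-1-|D\setminus L|$ for $L\ne D$. If $L$ and
$L'$ are distinct sets of size $q-1$, then
\[
  u(L)+u(L')=-4<-3=u(L\cap L')+u(L\cup L').
\]
Every $h_S$ satisfies $h_S(L)+h_S(L')\ge h_S(L\cap L')+h_S(L\cup L')$. Thus $u$
is strictly increasing but is not a coverage function.

\section{Overview of Results}

Our main result is the following dichotomy. Table~\ref{tab:languages} lists some
of its instances.

\begin{theorem}\label{thm:main}
Fix a domain of size $q$, a language $\LL$ of size $\ell$, and a utility $u$.
\begin{enumerate}[(1)]
\item Suppose that $u$ is a strictly increasing coverage function, and assume
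SETH. For every $\varepsilon\in(0,1)$ there is a constant $a$ such that
$\BEST(\LL,u)$ cannot be solved in time $\Os((\ell-\varepsilon)^n)$, even for the
default class of a DS with terms of size at most $a$.
\item For every other $u$, there is an $\varepsilon>0$ such that $\BEST(\LL,u)$
can be solved deterministically with $(\ell-\varepsilon)^n n^{\bigoh(1)}$ steps
and tests.
\end{enumerate}
If $q<\ell$, then in case~(1) SETH also excludes time
$(\ell-\varepsilon)^n n^{\bigoh(1)}$ when the truth table is given, and
statement~(2) also holds with evaluations in place of tests.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{@{}llcc@{}}
\toprule
conditions & objective & $\ell$ & base \\
\midrule
$\{0\}$ and $D$ (local) & size & $2$ & $\ell$\\
singletons and $D$ (global) & size & $q+1$ & $\ell$\\
intervals & volume & $q(q+1)/2$ & $\ell$\\
sets containing $0$ & volume & $2^{q-1}$ & $\ell$\\
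all non-empty sets & volume & $2^q-1$ & $\ell$\\
all non-empty sets & excluded values & $2^q-1$ & $\ell$\\
all non-empty sets, $q\ge3$ & excluded values $+$ constrained features
  & $2^q-1$ & $<\ell$\\
\bottomrule
\end{tabular}
\caption{The base of the running time for the default class of a DS. An entry
$\ell$ means that exhaustive search has the optimal base under SETH. The last
entry is unconditional.}
\label{tab:languages}
\end{table}

For binary features, the lower bound applies to several model types and to a
range of explanation sizes.

\begin{theorem}\label{thm:models}
Assume SETH, let $D=\{0,1\}$, and let $\beta\in(0,2/3]$ be rational. For every
$\varepsilon>0$ there is a constant $a$ such that neither \GA{} nor \GC{},
restricted to $k\le\beta n$, can be solved in time
$\Os(2^{(\beta+H(\beta)-\varepsilon)n})$ for any of the following model types:
\begin{enumerate}[(1)]
\item DSs, or DLs, with terms of size at most $a$;
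\item ensembles of DTs, each of size at most $a$;
\item ensembles of at most $a$ OBDDs of width at most $3$, with possibly
different orders;
\item single OBDDs.
\end{enumerate}
\end{theorem}

There are $\sum_{j\le\beta n}\binom nj2^j=\Os(2^{(\beta+H(\beta))n})$ candidates
of size at most $\beta n$. For OBDDs and for the default class of a DS, the
bound is therefore tight for every such $\beta$. At $\beta=2/3$ we have
$\beta+H(\beta)=\log 3$, and Lemma~\ref{lem:table} shows that the bound is then
tight for all four model types. The same lemma finds a smallest local
explanation in time $\Os(2^n)$.

Single DTs are absent from the theorem for a reason. An argument of
Umans~\cite{Umans01} places a shortest implicant of a DNF within logarithmically
many literals of one of its terms. For a DT, this gives a running time that is
quasi-polynomial in the input size.

\begin{theorem}\label{thm:table}
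Given the truth table of a Boolean function, of length $t=2^n$, each of the
following can be computed in time $t^{\log 3}(\log t)^{\bigoh(1)}$. Under SETH,
none can be computed in time $\bigoh(t^{(\log 3)-\varepsilon})$ for any
$\varepsilon>0$.
\begin{enumerate}[(1)]
\item The size of a smallest global explanation for class $1$, that is, the
length of a shortest implicant.
\item The largest dimension of a subcube on which the function is constant.
\item The list that gives, for every example, the size of a smallest local
abductive explanation.
\end{enumerate}
\end{theorem}

\section{Algorithmic Results}

We first show how tests can be carried out using evaluations alone. We then give
the algorithm for Theorem~\ref{thm:main}(2).

\subsection{Tests from Evaluations}

The next lemma is the dynamic program of Yates~\cite{Yates37}, stopped after $j$
features.

\begin{lemma}\label{lem:table}
Let $q\le\ell$ and $0\le j\le n$. After $q^n$ evaluations and
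$\ell^jq^{n-j}n^{\bigoh(1)}$ steps of preprocessing, every test can be carried
out in $q^{n-j}n^{\bigoh(1)}$ steps. In particular, $\BEST(\LL,u)$ can be solved
with $\ell^n n^{\bigoh(1)}$ steps and evaluations.
\end{lemma}
\begin{proof}
Let the bit $T_i(B_1,\dots,B_i,e_{i+1},\dots,e_n)$ record whether $M$ outputs
$c$ on all of $B_1\times\dots\times B_i\times\{e_{i+1}\}\times\dots\times\{e_n\}$.
The table $T_0$ is filled by evaluations. Every entry of $T_i$ is a conjunction
of at most $q$ entries of $T_{i-1}$. For $i\le j$, the table $T_i$ has
$\ell^iq^{n-i}\le\ell^jq^{n-j}$ entries. Finally, the result of a test is a
conjunction of at most $q^{n-j}$ entries of $T_j$. Taking $j=n$ gives the last
claim.
\end{proof}

\subsection{Beating Exhaustive Search}

For a distribution $P$ on $\LL$, we write $B\sim P^n$ for a box whose conditions
are drawn independently from $P$. The following lemma lifts a comparison on one
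feature to all models. Similar replacement arguments are used in percolation
theory~\cite{Kuulasmaa82}.

\begin{lemma}\label{lem:compare}
Let $P$ and $Q$ be distributions on $\LL$ with
$\mathbb{E}_Q\,h_S\le\mathbb{E}_P\,h_S$ for all $S\subseteq D$. Then, for every
$X\subseteq D^n$,
\[
  \Pr_{B\sim P^n}[B\subseteq X]\le\Pr_{B\sim Q^n}[B\subseteq X].
\]
\end{lemma}
\begin{proof}
We replace $P$ by $Q$ one feature at a time. Consider feature $i$ and fix the
conditions $B_j$ for $j\ne i$. Let $S$ be the set of all $v\in D$ for which some
$e\notin X$ has $e_i=v$ and $e_j\in B_j$ for all $j\ne i$. Then $B\subseteq X$
if and only if $B_i\cap S=\emptyset$. This event has probability
$1-\mathbb{E}_P\,h_S$ before the replacement and $1-\mathbb{E}_Q\,h_S$ after it.
Averaging over the other conditions shows that no replacement decreases the
probability of $B\subseteq X$.
\end{proof}

The next lemma is the structural reason why utilities outside the cone are
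easier.

\begin{lemma}\label{lem:winwin}
Suppose that $u$ is not a coverage function. There are constants
$\tau\in\mathbb{R}$ and $\eta\in(0,1)$ such that, for every $n$:
\begin{enumerate}[(1)]
\item at most $(\eta\ell)^n$ boxes have utility at least $\tau n$;
\item if a class of a model has no explanation of utility at least $\tau n$,
then it has at most $(\eta\ell)^n$ explanations in total.
\end{enumerate}
\end{lemma}
\begin{proof}
By Farkas' lemma applied to~\eqref{eq:cov}, there is a vector
$\Delta\in\mathbb{R}^{\LL}$ with
\[
  \sum_{L\in\LL}\Delta(L)=0,\qquad
  \langle\Delta,h_S\rangle\le0\ \text{ for all }S\subseteq D,\qquad
  \langle\Delta,u\rangle>0.
\]
Scale $\Delta$ so that all its entries have absolute value at most $1/\ell$. Let
$P$ be the uniform distribution on $\LL$ and let $Q=P+\Delta$. Then $Q$ is a
distribution, and Lemma~\ref{lem:compare} applies to $P$ and $Q$. Put
\[
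  \gamma=\langle\Delta,u\rangle/2,\qquad
  \tau=\mathbb{E}_P\,u+\gamma=\mathbb{E}_Q\,u-\gamma,\qquad
  \eta=\exp(-2\gamma^2/R^2),
\]
where $R=\max u-\min u$. We have $R>0$ because constants are coverage functions.

Hoeffding's inequality gives $\Pr_{B\sim P^n}[u(B)\ge\tau n]\le\eta^n$, which
is~(1). For~(2), let $X$ be the set of examples in the class. By assumption,
every box $B\subseteq X$ has $u(B)<\tau n$. The fraction of boxes that are
explanations is therefore
\[
  \Pr_{B\sim P^n}[B\subseteq X]\le\Pr_{B\sim Q^n}[B\subseteq X]
  \le\Pr_{B\sim Q^n}[u(B)<\tau n]\le\eta^n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Suppose first that $u$ is not strictly increasing, say $L\subsetneq L'$ and
$u(L)\ge u(L')$. Replacing $L'$ by $L$ turns an explanation into an explanation
of at least the same utility. It is thus enough to test the $(\ell-1)^n$ boxes
that do not use $L'$.

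Suppose now that $u$ is not a coverage function. We run two searches in
alternating steps and stop as soon as one of them finishes.

The \emph{descending search} tests the boxes in order of non-increasing utility
and returns the first explanation, if there is one. This order can be generated
with polynomial delay. Indeed, the utility of a box depends only on how often it
uses each condition, and we can sort the at most $(n+1)^\ell$ count vectors in
advance.

The \emph{ascending search} first tests all boxes that use only
inclusion-minimal conditions of $\LL$. Whenever it finds a new explanation, it
stores it and tests the at most $n\ell$ boxes that differ from it in one
feature. When nothing remains to be tested, it returns a best stored
explanation, if there is one. This search finds every explanation $B$. To see
this, shrink each condition of $B$ to a minimal one, and then restore the
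conditions one at a time. All boxes in this sequence are contained in $B$ and
are therefore explanations.

Both searches are correct, so it remains to bound the faster one. Take $\tau$
and $\eta$ from Lemma~\ref{lem:winwin}. If some explanation has utility at least
$\tau n$, then the descending search makes at most $(\eta\ell)^n$ tests.
Otherwise, there are at most $(\eta\ell)^n$ explanations. By
Lemma~\ref{lem:examples}(3), at least one condition is not minimal. The
ascending search then makes at most $(\ell-1)^n+n\ell(\eta\ell)^n$ tests. In all
cases, $\lambda^n n^{\bigoh(1)}$ steps and tests suffice for a constant
$\lambda<\ell$.

Finally, let $q<\ell$. Choose a rational $\alpha\in(0,1)$ with
$\lambda q^\alpha<\ell$, and apply Lemma~\ref{lem:table} with
$j=n-\lceil\alpha n\rceil$. The total number of steps and evaluations is
\[
  \bigl((\ell^{1-\alpha}q^{\alpha})^n+(\lambda q^{\alpha})^n\bigr)\,n^{\bigoh(1)},
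\]
and both bases are smaller than $\ell$.
\end{proof}

\section{Hardness Results}

For $X\subseteq D^m$, a \emph{best box of $X$} is a box of maximum utility among
the boxes in $\LL^m$ that are contained in $X$. We first show that a single set
$X$ with many best boxes implies a lower bound. We then construct such sets for
coverage functions and transfer the bound to the different model types.

\subsection{A Meta-Theorem for Lower Bounds}

We will divide the features into \emph{cells} of size $m$ and let a best box of
$X$ in each cell encode some Boolean variables. The model has to reject
encodings that falsify a clause. However, it sees only one example at a time,
and the values of that example in a cell may lie in many best boxes.

The remedy is counting. Suppose that exactly $s$ cells of a batch use the box
$B$. On every example of the explanation, at least $s$ of the cells have their
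values in $B$. If exactly $s$ do, then these must be the cells that use $B$.
Moreover, such an example always exists, because no best box contains another.

\begin{theorem}\label{thm:meta}
Assume SETH, and let $u$ be strictly increasing. Let $X\subseteq D^m$ have at
least $2^g$ best boxes, where $g\ge1$ is an integer, and let $u^*$ be their
utility. For every $\rho$ with $0\le\rho<g/m$ there are constants $a$ and $d$
with the following property. No algorithm decides in time $\Os(2^{\rho n})$
whether a DS on $n=mr$ features, divided into $r$ cells of size $m$, has an
explanation for class $1$ of utility at least $ru^*$. This holds even if
\begin{enumerate}[(i)]
\item the default class is $1$, all terms have size at most $a$, and every
feature occurs in at most $d$ terms; and
\item every example whose restriction to some cell lies outside $X$ has class
$0$.
\end{enumerate}
\end{theorem}
\begin{proof}
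Suppose that such an algorithm exists for all $a$ and $d$. Choose $\delta>0$ so
that $\theta=2\delta+\rho m/g<1$. For every $\kappa$, we will decide
satisfiability of $\kappa$-CNF formulas with $N$ variables in time
$\Os(2^{\theta N})$. Since $\theta$ does not depend on $\kappa$, this contradicts
SETH.

By Proposition~\ref{pro:sparse}, it is enough to handle $2^{\delta N}$ formulas
in which every variable occurs in at most $d_0$ clauses. Let $\psi$ be one of
them. We may assume that it has no empty clause. Let $\BB$ be the set of best
boxes of $X$. Since conditions are non-empty, inclusion of boxes implies
inclusion in every coordinate. As $u$ is strictly increasing, no member of $\BB$
contains another.

\mypara{Cells and batches.}
Split the variables into $r=\lceil N/g\rceil$ groups of size at most $g$, and
create one cell for each group. For $j\in[r]$, fix a surjection $\val_j$ from
$\BB$ onto the assignments of group $j$. A clause \emph{touches} cell $j$ if it
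contains a variable of group $j$.

Each cell shares a clause with at most $gd_0\kappa$ other cells. We can
therefore color the cells greedily with $\chi=gd_0\kappa+1$ colors so that no
clause touches two cells of the same color. Choose a constant $b$ with
$|\BB|\log(b+1)\le\delta b$. Split each color class into \emph{batches} of $b$
cells, with at most one smaller batch. There are at most $r/b+\chi$ batches, and
every clause touches at most one cell of each batch.

A \emph{census} $\sigma$ assigns an integer $\sigma(J,B)\ge0$ to each batch $J$
and each $B\in\BB$, subject to $\sum_{B\in\BB}\sigma(J,B)=|J|$. The number of
censuses is at most
\[
  (b+1)^{|\BB|(r/b+\chi)}=\bigoh(2^{\delta N}).
\]
We build one model $M_\sigma$ for each census.

\mypara{The model.}
For an example $e$, let $e^j\in D^m$ be its restriction to cell $j$, and put
\[
  \In(e,J,B)=\{\,j\in J : e^j\in B\,\}.
\]
We say that $e$ \emph{exposes $B$ at cell $j$} if, for the batch $J$ containing
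$j$, we have $j\in\In(e,J,B)$ and $|\In(e,J,B)|=\sigma(J,B)$. Set
$M_\sigma(e)=0$ if and only if at least one of the following holds.
\begin{enumerate}[(R1)]
\item Some cell $j$ has $e^j\notin X$.
\item Some batch $J$ and some $B\in\BB$ satisfy $|\In(e,J,B)|<\sigma(J,B)$.
\item For some clause, which touches the cells $j_1,\dots,j_s$, there are
$A^1,\dots,A^s\in\BB$ such that the assignments $\val_{j_i}(A^i)$ together
falsify the clause, and $e$ exposes $A^i$ at $j_i$ for every $i\in[s]$.
\end{enumerate}
This amounts to one check for each cell, each batch, and each clause. A check
depends on at most $\kappa$ batches, and hence on at most $a=\kappa bm$
features. A feature takes part in at most $2+bgd_0$ checks. We write each check
as the list of the at most $q^a$ assignments that it rejects. The result is a DS
that satisfies (i) and (ii), with $d=(2+bgd_0)q^a$. It can be built in
polynomial time.

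We claim that $\psi$ is satisfiable if and only if some $M_\sigma$ has an
explanation for class $1$ of utility at least $ru^*$.

\mypara{Forward direction.}
Given a satisfying assignment, choose $B^j\in\BB$ so that $\val_j(B^j)$ is its
restriction to group $j$. Let $\sigma(J,B)$ be the number of $j\in J$ with
$B^j=B$. The box $B^1\times\dots\times B^r$ has utility $ru^*$. Let $e$ be any
example in it. Then (R1) does not hold, because $B^j\subseteq X$ for all $j$.
For all $J$ and $B$, we have
\begin{equation}\label{eq:incl}
  \{\,j\in J : B^j=B\,\}\subseteq\In(e,J,B),
\end{equation}
so (R2) does not hold either. If $e$ exposes $B$ at $j\in J$, then the two sets
in~\eqref{eq:incl} have the same size. They are thus equal, and $B^j=B$. Hence
(R3) would exhibit a clause falsified by our satisfying assignment. We conclude
that $M_\sigma(e)=1$.

\mypara{Reverse direction.}
Let $B^1\times\dots\times B^r$, with $B^j\in\LL^m$, be an explanation for class
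$1$ of $M_\sigma$ with utility at least $ru^*$. By (R1), every $B^j$ is
contained in $X$ and so has utility at most $u^*$. Equality must hold for every
$j$, which means that $B^j\in\BB$.

Fix a batch $J$ and a box $B\in\BB$. For each $j\in J$ with $B^j\neq B$, the set
$B^j\setminus B$ is non-empty, and we choose $e^j$ from it. For each other
$j\in J$, we choose any $e^j\in B^j$. We call this the \emph{$B$-choice on $J$}.
Whatever the values in the other batches are, it ensures that
\begin{equation}\label{eq:choice}
  \In(e,J,B)=\{\,j\in J : B^j=B\,\}.
\end{equation}
The choice extends to an example of the explanation, and (R2) does not hold for
that example. Hence the set in~\eqref{eq:choice} has at least $\sigma(J,B)$
elements. Summed over $B\in\BB$, both sides of this inequality give $|J|$, so it
is an equality for every $B$. Consequently, the $B$-choice on $J$ exposes $B$ at
every cell $j\in J$ with $B^j=B$.

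Suppose that the assignment formed by all $\val_j(B^j)$ falsifies a clause, and
let $j_1,\dots,j_s$ be the cells touched by that clause. They lie in different
batches. We can thus make the $B^{j_i}$-choice on the batch of $j_i$ for all $i$
at once, and extend these choices to an example $e$ of the explanation. Then
(R3) holds and $M_\sigma(e)=0$, a contradiction. This proves the claim.

\mypara{Running time.}
In total, we build $\bigoh(2^{2\delta N})$ DSs, each with $n\le mN/g+m$
features. Running the assumed algorithm on all of them takes time
$\Os(2^{\theta N})$.
\end{proof}

\subsection{Coverage Functions}

The following lemma supplies the sets $X$. For the binary global language and
equally frequent conditions, it gives the strings whose Hamming weight lies
between $m/3$ and $2m/3$, as in~\cite{DunhamF59,ChandraM78}.

\begin{lemma}\label{lem:many}
Let $u$ be a coverage function and let $A\in\LL^m$. There is a set
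$X\subseteq D^m$ such that every box obtained by permuting the coordinates of
$A$ is a best box of $X$.
\end{lemma}
\begin{proof}
For $S\subseteq D$, let $t_S=\sum_{i\in[m]}h_S(A_i)$. Define
\[
  X=\bigl\{\,x\in D^m : |\{i : x_i\in S\}|\le t_S
  \text{ for all }S\subseteq D\,\bigr\}.
\]
Every permutation of $A$ is contained in $X$ and has utility $u(A)$. Now let
$B\subseteq X$ be any box. Given $S$, choose $x\in B$ with $x_i\in S$ whenever
$B_i$ meets $S$. Since $x\in X$, we get $\sum_i h_S(B_i)\le t_S$.
By~\eqref{eq:cov},
\[
  u(B)=mw_0+\sum_{S}w_S\sum_i h_S(B_i)\le mw_0+\sum_S w_St_S=u(A).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $m$ be a multiple of $\ell$, and let $A$ use every condition $m/\ell$ times.
By Lemma~\ref{lem:many} and~\eqref{eq:types}, some $X\subseteq D^m$ has at least
$2^g$ best boxes, where $g=\lfloor m\log\ell-\ell\log(m+1)\rfloor$. For large
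$m$, we have $g/m>\log(\ell-\varepsilon)$. Theorem~\ref{thm:meta} now gives the
bound for DSs, since we can compare the utility of a best explanation with that
of $r$ copies of $A$.

If $q<\ell$, we may decrease $\varepsilon$ so that $q\le\ell-\varepsilon$. The
truth table of a DS can be written down in time $\Os(q^n)$. An algorithm with
running time $(\ell-\varepsilon)^n n^{\bigoh(1)}$ on truth tables would thus
contradict the bound for DSs.
\end{proof}

\subsection{DSs, DLs, OBDDs, and Ensembles}

To keep the base of the exponent, the translations between model types must add
almost no features. This needs some care for a single OBDD, which in general
cannot represent a DS in polynomial size.

\begin{proof}[Proof of Theorem~\ref{thm:models}]
It is enough to treat \GA{}, since \GC{} is the same question for the other
class. We may assume that $\rho=\beta+H(\beta)-\varepsilon\ge0$. Use the global
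language and the size utility. Choose $m$ so that $\beta m/2$ is an integer. Let
$A$ use each of $\{0\}$ and $\{1\}$ exactly $\beta m/2$ times, and $\{0,1\}$
elsewhere. These frequencies have entropy $\beta+H(\beta)$. For large $m$,
Lemma~\ref{lem:many} and~\eqref{eq:types} therefore give a set $X$ with at least
$2^g$ best boxes, where $g/m>\rho$. These boxes have size $\beta m$.

By Theorem~\ref{thm:meta}, one cannot decide in time $\Os(2^{\rho n})$ whether a
DS $M$ with properties (i) and (ii) has an explanation for class $1$ of size at
most $k=\beta n$. This proves~(1). Let $T$ be the number of terms of $M$, so
that $1\le T\le dn$. Below we enlarge the constant $a$ as needed.

For (2), represent each term by a DT with at most $a+1$ leaves that outputs $0$
exactly when the term holds. Add $T-1$ trees that always output $0$. A majority
of the $2T-1$ trees outputs $1$ if and only if no term holds. The ensemble is
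thus equivalent to $M$.

For (3), note that a term shares features with fewer than $ad$ other terms. We
can therefore partition the terms into $s\le ad$ classes, each consisting of
terms on disjoint features. For each class, build an OBDD that reads the terms
one after another, then reads the unused features, and outputs $0$ exactly when
one of these terms holds. Three states suffice: an earlier term held; no earlier
term held and the current one has failed; or no earlier term held and the
current one has not failed. Adding $s-1$ OBDDs that always output $0$ gives an
ensemble equivalent to $M$.

For (4), add $\lceil\log T\rceil$ \emph{selector} features, and map their
assignments $z$ onto the terms of $M$. Let $O(z,e)=1$ if and only if $e^j\in X$
for all cells $j$ and the term selected by $z$ does not hold on $e$. An OBDD for
$O$ reads $z$ first and then the cells in turn. Unless it has already rejected,
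it stores $z$, the values read in the current cell, and whether the selected
term has failed. It has polynomial size.

Every explanation for class $1$ of $M$, with all selectors left free, is an
explanation for class $1$ of $O$, by~(ii). Conversely, consider an explanation
for class $1$ of $O$ of size at most $k$. Its restriction to each cell is
contained in $X$ and so has size at least $\beta m$. The cells thus use the whole
budget $k=\beta mr$, and every selector is free. Hence no term of $M$ holds on
any example of the explanation, which makes it an explanation for $M$. We have
added only $\bigoh(\log n)$ features, so the lower bound carries over.
\end{proof}

\subsection{Truth Tables}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
Note that $t^{\log 3}=3^n$. Applying Lemma~\ref{lem:table} to both classes
determines, in time $3^n n^{\bigoh(1)}$, all subcubes on which the function is
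constant, together with their classes. This solves (1) and~(2). For~(3), let
$s(B)$ be the least size of a box that contains $B$ and on which the function is
constant, with $s(B)=\infty$ if there is none. Such a box is either $B$ itself or
contains a box obtained by freeing one feature of $B$. We can thus compute all
values $s(B)$ in order of increasing size, with polynomial work for each box.
The values at the examples form the required list.

The lower bound for (1) follows from Theorem~\ref{thm:models}(1) with
$\beta=2/3$, because a DS can be tabulated in time $\Os(2^n)$. The answer to~(1)
is the least entry of the list in~(3) at an example of class $1$. This gives the
lower bound for~(3).

For (2), let $M$ be one of the DSs in the proof of Theorem~\ref{thm:models} for
$\beta=2/3$, with $n/3>a$. Let $M'(e)=1$ if $M(e)=1$ or $e$ has odd Hamming
weight, and let $M'(e)=0$ otherwise. Consider a subcube $B$ of dimension at
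least $n/3$. If $M$ is constantly $1$ on $B$, then so is $M'$. Otherwise, some
term holds on some $e\in B$. The term has size at most $a$, so $B$ has a free
feature outside it. Flipping this feature gives $e'\in B$ with $M(e')=M(e)=0$.
The two examples have different parities, so $M'(e)\neq M'(e')$. Hence $M'$ is
constant on a subcube of dimension at least $n/3$ if and only if $M$ has an
explanation for class $1$ of size at most $2n/3$.
\end{proof}

\section{Conclusion}

For fixed finite languages and additive utilities, we have characterized under
SETH when exhaustive search has the optimal base. It does so exactly for
strictly increasing coverage functions. When explanations are ranked by volume,
every additional admissible condition therefore raises the optimal base by one.
When they are ranked by size, global explanations over binary features are
exponentially harder than local ones for DSs, DLs, random forests, and OBDDs.

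Several questions remain. For utilities outside the coverage cone, we show that
the base drops below $\ell$, but we do not determine its exact value. The term
and tree sizes in our lower bounds grow as $\varepsilon$ decreases, so the best
base for forests of a specific small depth is open. Finally,
Theorem~\ref{thm:table} concerns the smallest local explanation over all examples
and the full list of optimal sizes. It does not cover the largest entry of that
list, which is the certificate complexity of the function. We do not know
whether this number can be computed in time $(3-\varepsilon)^n$.

\end{document}
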